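\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Minimum-Degree MDS Array BP-XOR Codes\\ for All Lengths and Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An array BP-XOR code lets the master of a compute cluster recover $kb$ partial results from any $k$ of $n$ nodes by Belief Propagation (BP) alone. Counting bounds limit the length of such a code in terms of its maximum symbol degree $\sigma$ and its coding overhead $\epsilon$. These bounds are shown to be attained when the column size $b$ may be chosen freely: for $2\le k<n$, $\sigma\ge2$ and $\epsilon\ge0$, a code exists if and only if $\sigma(1+\epsilon)n>k(n-k+1)$. The case $\epsilon=0$ is included. Hence exactly Maximum Distance Separable (MDS) array BP-XOR codes exist for all $2\le k<n$, and their least possible maximum degree is $\lfloor k(n-k+1)/n\rfloor+1$. The exact codes come from lifting a labelled graph and switching some of its edges, and the bound proved for their column size is doubly exponential in $\binom nk$. For $\sigma\le k$, a second, explicit construction brings $1+\epsilon$ within a factor $1+\eta$ of its infimum with $b$ polynomial in $n$ and $1/\eta$. The resulting costs of distributed matrix multiplication are also given.
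\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ large} matrix product that is spread over many machines finishes only when the slowest of them does. Coded computation removes this dependence on slow nodes, or \emph{stragglers}, by assigning redundant tasks so that any $k$ of the $n$ nodes determine the answer \cite{Lee,Yu}. The master then has to encode and decode, and in a large cluster this can cost more than the parallel work. Arslan \cite{Arslan} proposed array BP-XOR codes for this reason. Each processor returns a sum of a few dot products, and the master recovers the product by subtractions. The cost of the scheme is governed by the number of terms in a sum and the number of sums per node. This paper determines which values of these two quantities are possible when the product may be divided into sufficiently many pieces.

\subsection{Array Codes under BP Decoding}

An array BP-XOR code stores sums of $kb$ information symbols in $n$ columns of average length $b'=(1+\epsilon)b$, with at most $\sigma$ terms in each sum. It is MDS if $\epsilon=0$ and any $k$ columns can be decoded by BP. Wang \cite{Wang} introduced these codes and related the degree-two case to edge-colored graphs and perfect one-factorizations. Paterson, Stinson and Wang \cite{PSW} characterized the degree-two case, constructed several further codes, and proved that an MDS code with $\sigma<k$ satisfies
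\begin{equation}\label{eq:psw}
n\le k+\sigma-1+\left\lfloor\frac{\sigma(\sigma-1)(b-1)}{(k-\sigma)b+\sigma-1}\right\rfloor .
\end{equation}
Arslan \cite{ArslanISIT}, \cite[Theorem III.1]{Arslan} refined this bound and extended it to positive overhead. With $\sigma'=\sigma(1+\epsilon)$ and $2<\sigma<(bk-1)/(b'-1)$, his theorem reads
\begin{equation}\label{eq:arslan}
n\le\left\lfloor\frac{(kb+\sigma-1)(k-1)-(\sigma-1)(\sigma/2-1)}{b(k-\sigma')+\sigma-1}\right\rfloor .
\end{equation}
Both results are necessary conditions only.

The general constructions in the literature do not reach these bounds. The Mojette codes of \cite{Arslan} have positive overhead and place every information symbol in every column, which forces $\sigma'\ge k$. Zigzag-decodable shift-XOR codes \cite{SungGong,TwoTone} have positive overhead and coded symbols of degree $k$. If large fields and general linear decoding are allowed, the degree $\lceil k(n-k+1)/n\rceil$ is known to be optimal and achievable; see Dau, Song, Dong and Yuen \cite{Dau}, and Das, Ramamoorthy, Love and Brinton \cite{Das} for coded computation. Those codes are not in general BP-decodable. We know of no earlier construction of exactly MDS array BP-XOR codes for general $n$ and $k$, even with unrestricted degree.

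\subsection{Motivation and Contributions}

The latency comparisons in \cite{Arslan} use code parameters taken from \eqref{eq:psw} and \eqref{eq:arslan}, so it matters whether such parameters can be realized. Our main result, Theorem \ref{thm:main}, turns the large-$b$ form of \eqref{eq:arslan} into a characterization. For $2\le k<n$, $\sigma\ge2$ and $\epsilon\ge0$, a code of degree at most $\sigma$ and overhead at most $\epsilon$ exists for some $b$ if and only if
\[
\sigma(1+\epsilon)\,n>k(n-k+1).
\]

Most of the work concerns $\epsilon=0$. In that case one sparse binary generator matrix must become triangular, after permuting rows and columns, on each of the $\binom nk$ choices of $k$ columns of the array. No coded symbol may be wasted for any choice. Theorem \ref{thm:exact} constructs such matrices at the least degree that counting permits. Their column size is very large, so this is an existence result rather than a practical design. Theorem \ref{thm:shift} gives explicit codes of polynomial size whose overhead approaches the optimum.

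We use several familiar ideas: Hall's theorem for sparse supports as in \cite{Dau,Das}, protograph lifting \cite{Thorpe}, and decoding along shifted copies \cite{SungGong}. Setting aside small subgraphs in advance to repair defects later is in the spirit of the absorbing method \cite{RRS}. The new steps are a completion lemma that respects the optimal degree (Lemma \ref{lem:complete}) and a switching operation that makes one more set of columns decodable without harming the others (Lemma \ref{lem:switch}).

Section \ref{sec:model} fixes the model. Section \ref{sec:codes} states the existence theorems and gives the constructions. Section \ref{sec:cost} derives the costs of matrix multiplication, Section \ref{sec:num} evaluates the thresholds, and Section \ref{sec:conc} concludes. Two proofs are placed in the appendices.

\section{Coded Computation System Model}\label{sec:model}

Throughout, $2\le k<n$ and $t=n-k$. Columns are indexed by $\Z_n$. We write $\K$ for the family of $k$-subsets of $\Z_n$, $\K_i=\{T\in\K:i\in T\}$, and $N=|\K|=\binom nk$.

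A \emph{coded symbol} is the XOR of a set of information symbols, and its \emph{degree} is the size of that set. The BP decoder repeatedly finds an available coded symbol with exactly one unknown term and solves for that term.

\begin{definition}
An $[n,k,t,b,b']$ array BP-XOR code has $kb$ information symbols and $n$ columns of coded symbols, of average length $b'$, such that BP recovers all information symbols from the columns in any $T\in\K$. Its degree is the largest degree of a coded symbol, and its overhead is $b'/b-1$. It is MDS if every column has length $b$.
\end{definition}

All codes constructed below have columns of equal length. For them it makes no difference whether overhead is measured on average or on the worst $k$ columns. The \emph{direct sum} of two codes stacks them on disjoint sets of information symbols, and adds their values of $b$ and of $b'$.

We use the cluster model of \cite{Arslan} with fully distributed encoding. For $\mathbf A\in\mathbb F^{s\times k}$ and $\mathbf B\in\mathbb F^{s\times b}$, the information symbols are the $kb$ dot products that form $\mathbf A^\intercal\mathbf B$. Node $i$ computes column $i$, one coded symbol per processor, with addition in $\mathbb F$ in place of XOR. A symbol of degree $d$ costs $d$ dot products. The success of BP depends only on which terms occur in which sums, so the field plays no role.

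\section{Exact and Asymptotically MDS Array BP-XOR Codes}\label{sec:codes}

\subsection{Conditions for Existence}

Define
\[
\sigma_0=\left\lfloor\frac{k(t+1)}{n}\right\rfloor+1 ,
\]
the least integer $\sigma$ with $\sigma n>k(t+1)$. Since $k(t+1)-n=t(k-1)>0$ and both $k$ and $t+1$ are less than $n$, we have $2\le\sigma_0\le\min\{k,t+1\}$.

\begin{theorem}\label{thm:main}
Let $2\le k<n$, let $\sigma\ge2$ be an integer and let $\epsilon\ge0$. An $[n,k,t,b,b']$ array BP-XOR code of degree at most $\sigma$ and overhead at most $\epsilon$ exists for some $b$ and $b'$ if and only if
\begin{equation}\label{eq:main}
\sigma(1+\epsilon)\,n>k(n-k+1).
\end{equation}
The least degree of an MDS array BP-XOR code of length $n$ and dimension $k$, over all $b$, is $\sigma_0$.
\end{theorem}

Sufficiency rests on the following two theorems.

\begin{theorem}\label{thm:exact}
For all $2\le k<n$ there is an MDS array BP-XOR code of degree at most $\sigma_0$ with $b\le2^{2^{O(N)}}$. If $\sigma_0\ge3$ and $\delta>0$, then for every sufficiently large $b$ there is an MDS array BP-XOR code of degree at most $\sigma_0$ in which an information symbol occurs on average in at most $t+1+\delta$ coded symbols.
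\end{theorem}

\begin{theorem}\label{thm:shift}
Let $2\le k<n$ and $W=(kt+1)t^2+t$. For all integers $\sigma,L\ge1$ there is an explicit array BP-XOR code of degree at most $\sigma$, with columns of equal length, such that
\[
b=n\sigma L,\qquad \frac{b'}b=\max\left\{1,\frac{k(t+1)}{\sigma n}\right\}\left(1+\frac WL\right).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Necessity is the counting argument of \cite{PSW,Arslan}. An information symbol that occurs in at most $t$ columns is absent from some $k$ columns, so each occurs at least $t+1$ times. Some coded symbol has degree one, or BP cannot start. Hence
\[
kb(t+1)\le\sigma nb'-(\sigma-1).
\]
For $\sigma\ge2$ this gives \eqref{eq:main}. It also excludes MDS codes of degree one, because $k(t+1)>n$.

Conversely, assume \eqref{eq:main}. If $\sigma\ge\sigma_0$, apply Theorem \ref{thm:exact}. Otherwise $1\le k(t+1)/(\sigma n)<1+\epsilon$, and Theorem \ref{thm:shift} applies with $L$ large.
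\end{proof}

There are thus three regimes for $\sigma\ge2$. If $\sigma n>k(t+1)$, no overhead is needed. If $\sigma n=k(t+1)$, the overhead can tend to zero but cannot equal zero, so asymptotically MDS codes exist and MDS codes do not. If $\sigma n<k(t+1)$, the overhead has the positive infimum $k(t+1)/(\sigma n)-1$, which is not attained.

To compare with the earlier bounds, fix $k$, $\sigma$ and $\epsilon$. If $\sigma'=\sigma(1+\epsilon)\ge k$, every length is possible. If $\sigma'<k$, the largest possible length is
\begin{equation}\label{eq:nmax}
n_{\max}=\left\lceil\frac{k(k-1)}{k-\sigma'}\right\rceil-1 .
\end{equation}
The fraction in \eqref{eq:arslan} tends to $k(k-1)/(k-\sigma')$ from below as $b\to\infty$, so \eqref{eq:nmax} is the value of that bound for large $b$. For $\epsilon=0$ and $3\le\sigma<k$ we have $k\ge4$ and $n_{\max}\ge k+2$, which gives $\sigma_0\ge3$ at that length. Theorem \ref{thm:exact} then shows that \eqref{eq:psw} is attained for every sufficiently large $b$.

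\subsection{Labelled Templates}

In this subsection and the next two, assume $\sigma=\sigma_0\ge3$. We describe a code by its bipartite graph, and record on each edge the sets $T$ for which the coded end is meant to recover the information end.

\begin{definition}
A \emph{label} is a nonempty subset of some $\K_i$. An \emph{information node} has one socket for each part of a partition of $\K$ into labels. A \emph{coded node in column $i$} has one socket for each part of a partition of $\K_i$ into at most $\sigma$ labels. Different nodes may use different partitions. An \emph{edge} joins a coded socket to an information socket with the same label, and a socket lies on at most one edge. A finite collection of nodes and edges is a \emph{partial template}. It is a \emph{template} if every socket lies on an edge. Parallel edges are allowed.
\end{definition}

For a template $G$ and $T\in\K$, let $G_T$ be the following directed graph. Its vertices are the information nodes and the coded nodes in the columns of $T$. An edge between two such vertices points towards its information end if its label contains $T$, and towards its coded end otherwise. Edges of the second kind are called \emph{$T$-inputs}. Edges of the first kind form a perfect matching of $G_T$, because the labels at each node form a partition.

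If column $i$ has $b_i$ coded nodes, it follows that $\sum_{i\in T}b_i$ equals the number of information nodes for every $T$. Comparing sets that differ in one element shows that all $b_i$ are equal. So a template has $b$ coded nodes per column and $kb$ information nodes, for some $b$.

\begin{lemma}\label{lem:code}
If $G$ is a nonempty template and every $G_T$ is acyclic, then $G$ is the graph of an MDS array BP-XOR code of degree at most $\sigma$.
\end{lemma}

\begin{proof}
Two parallel edges would form a directed cycle in $G_T$ for any $T$ in the label of one of them, so there are none. Let each coded node store the XOR of its neighbors. Given $T$, visit the coded nodes of $G_T$ in topological order. When a node is visited, the tails of its $T$-inputs have already been recovered, so it yields the information symbol matched to it. The matching is perfect, so every symbol is recovered.
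\end{proof}

Our first templates come from cyclic intervals. They are not acyclic in general.

\begin{construction}\label{con:block}
For $\Sigma\subset\Z_n$ with $|\Sigma|=k$, the bipartite graph $B(\Sigma)$ has information nodes $\Sigma$ and one coded node in each column. The node $x\in\Sigma$ is joined to columns $x,x+1,\dots,x+t$. A \emph{$T$-matching} is a perfect matching between $\Sigma$ and the columns in $T$.
\end{construction}

Let $\Gamma(X)$ be the set of columns adjacent to $X\subseteq\Sigma$.

\begin{lemma}\label{lem:hall}
If $X\ne\emptyset$ and $\Gamma(X)\ne\Z_n$, then $|\Gamma(X)|\ge|X|+t$, with equality only if $X$ consists of consecutive residues. The graph $B(\Sigma)$ has a $T$-matching for every $T\in\K$.
\end{lemma}

\begin{proof}
Let $g(x)\in\{1,\dots,n\}$ be the cyclic distance from $x\in X$ to the next element of $X$. Then $|\Gamma(X)|=\sum_{x\in X}\min\{g(x),t+1\}$. If $\Gamma(X)\ne\Z_n$, one gap exceeds $t+1$ and contributes $t+1$. Each other gap contributes at least one, with equality only if it equals one. This proves the first claim. As $T$ omits $t$ columns, it gives $|\Gamma(X)\cap T|\ge|X|$. The same inequality is clear when $\Gamma(X)=\Z_n$, so Hall's theorem applies.
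\end{proof}

Say that $T$ \emph{forces} an edge if every $T$-matching uses it. The edge from $x$ to column $i$ is forced by $\{i\}\cup(\Z_n\setminus\Gamma(\{x\}))$. The strict inequality $\sigma n>k(t+1)$ enters the construction through the next lemma.

\begin{lemma}\label{lem:spare}
There is a set $\Sigma$ such that every coded node of $B=B(\Sigma)$ has degree at most $\sigma$, the node in column $t$ has degree $\sigma-1$, and each edge $e$ at that node is forced by exactly one set $T_e\in\K$.
\end{lemma}

\begin{proof}
The proof is given in Appendix \ref{app:spare}.
\end{proof}

Choose a $T$-matching of $B$ for every $T$, and label each edge by the set of those $T$ whose matching uses it. The labels are nonempty because every edge is forced by some set. The result is a template with $b=1$, which we call a \emph{labelled block}. The choices for different $T$ are independent of one another.

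\textbf{Example 1:} For $n=6$ and $k=3$ we have $t=\sigma=3$, and $\Sigma=\{1,2,5\}$ gives Table \ref{tab:block}. In column $3$, the edge to $1$ is forced only by $\{0,3,5\}$ and the edge to $2$ only by $\{0,1,3\}$.

\begin{table}[ht]
\centering
\caption{The block $B$ for $n=6$, $k=3$}\label{tab:block}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
column & 0 & 1 & 2 & 3 & 4 & 5\\ \hline
neighbors & $5$ & $1,5$ & $1,2,5$ & $1,2$ & $1,2$ & $2,5$\\ \hline
\end{tabular}
\end{table}

\subsection{Completion of Partial Templates}

The node in column $t$ of $B$ has room for one more socket. Using many copies of this spare socket, we can embed any prescribed local structure in a template without exceeding degree $\sigma$.

\begin{lemma}\label{lem:complete}
Every partial template with $m$ nodes is contained in a template with at most $mN^{O(1)}$ edges.
\end{lemma}

\begin{proof}
Work in the free abelian group with one generator $[A]$ for each label $A$. For any $A\subseteq\K$ put $\langle A\rangle=\sum_{T\in A}[\{T\}]$. The \emph{surplus} of a collection of nodes is the sum of $[A]$ over its coded sockets minus the sum of $[A]$ over its information sockets. The two sockets of an edge cancel. Hence a partial template of surplus zero can be completed by pairing its free sockets.

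Let $\mathcal P$ be the set of surpluses of finite collections of nodes. It is closed under addition. It suffices to show that the negative of the surplus of any single node belongs to $\mathcal P$.

\emph{Step 1: $\langle\K_i\rangle\in\mathcal P$ for every $i$.} Fix a labelled block. Let $e$ be an edge at column $t$, with label $A_e$, and let $T_e\in A\subseteq A_e$. By Lemma \ref{lem:spare}, the matchings for the sets in $A_e\setminus A$ can be chosen again so as to avoid $e$. This gives a labelled block in which $e$ has label $A$. Take $T\in A\setminus\{T_e\}$, and replace the coded socket of $e$ in this block by two sockets labelled $A\setminus\{T\}$ and $\{T\}$. That node now has $\sigma$ sockets, which is allowed. The block had surplus zero, so
\[
[A\setminus\{T\}]+[\{T\}]-[A]\in\mathcal P .
\]
Summing along a chain from $A_e$ down to $\{T_e\}$ gives $\langle A_e\rangle-[A_e]\in\mathcal P$. The node in column $t$ of the fixed block, taken alone, has surplus $\sum_e[A_e]$. Adding these vectors gives $\langle\K_t\rangle\in\mathcal P$. Rotating the columns gives the claim for every $i$.

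\emph{Step 2: $\pm\langle\K\rangle$ and $-\langle\K_i\rangle$ belong to $\mathcal P$.} An information node whose labels are all singletons has surplus $-\langle\K\rangle$. Since $\sum_j\langle\K_j\rangle=k\langle\K\rangle$, we obtain
\[
\langle\K\rangle=\sum_j\langle\K_j\rangle+(k-1)\bigl(-\langle\K\rangle\bigr)\in\mathcal P,\qquad
-\langle\K_i\rangle=\sum_{j\ne i}\langle\K_j\rangle+k\bigl(-\langle\K\rangle\bigr)\in\mathcal P .
\]

\emph{Step 3: $\pm([A]-\langle A\rangle)\in\mathcal P$ for every label $A$.} An information node with one socket $A$ and singletons elsewhere has surplus $\langle A\rangle-[A]-\langle\K\rangle$. Adding $\langle\K\rangle$ shows that $\langle A\rangle-[A]\in\mathcal P$. For the other sign, choose $i$ with $A\subseteq\K_i$ and put $A'=\K_i\setminus A$. A coded node with sockets $A$ and $A'$ has surplus $[A]+[A']$, and
\[
[A]-\langle A\rangle=([A]+[A'])+(\langle A'\rangle-[A'])+\bigl(-\langle\K_i\rangle\bigr)\in\mathcal P .
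\]
If $A'$ is empty, its socket and its terms are omitted.

Now consider a node with labels $A_1,\dots,A_d$. The negative of its surplus is $\sum_j(\langle A_j\rangle-[A_j])-\langle\K_i\rangle$ if it is a coded node in column $i$, and $\sum_j([A_j]-\langle A_j\rangle)+\langle\K\rangle$ if it is an information node. Both belong to $\mathcal P$.

For the size bound, note that $n\le N$, every node has at most $N$ sockets, and the argument nests a bounded number of sums with $O(N)$ terms each.
\end{proof}

We use this freedom to plant edges that will later break directed cycles.

\begin{definition}
Let $S\in\K$. An \emph{$(S,A)$-bypass} in a template $G$ is an $S$-input with label $A$ such that every directed walk in $G_S$ that ends at its tail, or starts at its head, has at most $2k$ edges. A template is \emph{rich} if it has at least $2k+1$ edges and contains an $(S,A)$-bypass for every $S\in\K$, every $i\in S$ and every nonempty $A\subseteq\K_i\setminus\{S\}$.
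\end{definition}

\begin{lemma}\label{lem:rich}
There is a rich template with at most $2^NN^{O(1)}$ edges.
\end{lemma}

\begin{proof}
Fix $S=\{i_1,\dots,i_k\}$, $i\in S$ and a nonempty $A\subseteq\K_i\setminus\{S\}$. Put $i_{k+1}=i$ and
\[
U_j=\K_{i_1}\cap\dots\cap\K_{i_j}\ \ (1\le j\le k),\qquad U_{k+1}=\K_i\setminus A,\qquad D_j=\K_{i_j}\setminus U_j\ \ (2\le j\le k+1).
\]
Every $U_j$ contains $S$, and $U_k=\{S\}$ and $D_{k+1}=A$. For $2\le j\le k$ the set $D_j$ is nonempty, since some $k$-set contains $i_j$ and omits $i_1$. Also $U_j\cap D_{j+1}=\emptyset$ for $1\le j\le k$.

Build a partial template as follows.
\begin{itemize}
\item For $1\le j\le k+1$, take a coded node $c_j$ in column $i_j$ with the socket $U_j$ and, if $j\ge2$, the socket $D_j$.
\item For $1\le j\le k+1$, take an information node $x_j$ with the socket $U_j$, the socket $D_{j+1}$ if $j\le k$, and singleton sockets for the rest of $\K$.
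\item Join $c_j$ to $x_j$ along $U_j$ for all $j$, and $x_j$ to $c_{j+1}$ along $D_{j+1}$ for $j\le k$.
\item Each remaining socket $\{T\}$ of $x_{k+1}$ has $T\ne S$. Choose $i'\in T\setminus S$ and join this socket to a new coded node in column $i'$ with sockets $\{T\}$ and $\K_{i'}\setminus\{T\}$. The latter set is nonempty because $2\le k<n$.
\end{itemize}
In any template $G$ containing this partial template, $G_S$ contains the path
\[
c_1\to x_1\to c_2\to\dots\to c_k\to x_k\to c_{k+1}\to x_{k+1},
\]
and no other edge enters a vertex of this path. No other edge leaves $c_{k+1}$. No edge leaves $x_{k+1}$, since its other neighbors lie in columns outside $S$. Thus $x_k\to c_{k+1}$ is an $(S,A)$-bypass.

Take the disjoint union of these partial templates over all $(S,i,A)$. There are at most $kN2^N$ of them, each with $O(N)$ nodes and at least $2k+1$ edges. Lemma \ref{lem:complete} finishes the proof.
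\end{proof}

\subsection{Construction of Exact Codes by Lifting and Switching}

We now remove the directed cycles, one set $S$ at a time. A cyclic lift makes all cycles for $S$ pass through a set of edges whose size does not grow with the lift. Each of these edges then exchanges an end with a distant bypass.

\begin{lemma}\label{lem:switch}
Let $G$ be a rich template with $M$ edges, and suppose that $G_T$ is acyclic for all $T$ in a family $\mathcal T\subseteq\K$. Let $S\in\K$ and let $L\ge(M+2)^2$ be an integer. There is a rich template $G'$, whose nodes are $L$ copies of each node of $G$, such that $G'_T$ is acyclic for all $T\in\mathcal T\cup\{S\}$.
\end{lemma}

\begin{proof}
\emph{The lift.} Define a template $H$ with nodes $(v,\ell)$, where $v$ is a node of $G$ and $\ell\in\Z_L$ is its \emph{level}. Consider an edge of $G$ with coded end $c$ and information end $x$. If it is an $S$-input, its copies join $(c,\ell)$ to $(x,\ell-1)$. Otherwise they join $(c,\ell)$ to $(x,\ell)$. Columns and labels are inherited. Every edge changes the level by at most one, and directed walks in $H_T$ project to directed walks in $G_T$. Consequently:
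\begin{itemize}
\item[(a)] for $T\in\mathcal T$, every directed walk in $H_T$ has at most $M$ edges;
\item[(b)] every copy of a bypass of $G$ is a bypass of $H$.
\end{itemize}

Let $e_1,\dots,e_m$ be the $S$-inputs of $H$ that go from level $-1$ to level $0$. There is one for each $S$-input of $G$, so $m\le M$. In $H_S$, each $S$-input raises the level by one and each other edge preserves it. A directed cycle contains an $S$-input, so it must go all the way around $\Z_L$. Therefore:
\begin{itemize}
\item[(c)] every directed cycle in $H_S$ contains one of $e_1,\dots,e_m$.
\end{itemize}

\emph{The switches.} Put $\Delta=M+2$. For $0\le j\le M+1$, let \emph{zone $j$} consist of levels $j\Delta-1$ and $j\Delta$. Since $L\ge(M+2)\Delta$, any walk in $H$ between different zones has more than $M$ edges. All the $e_j$ lie in zone $0$.

Let $A_j$ be the label of $e_j$. By richness and (b), there is an $(S,A_j)$-bypass $f_j$ of $H$ with both ends in zone $j$. Write $e_j=\{c_j,x_j\}$ and $f_j=\{c_j',x_j'\}$, with coded ends $c_j$ and $c_j'$. For every $1\le j\le m$, delete $e_j$ and $f_j$ and insert the \emph{new edges}
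\[
\{c_j,x_j'\}\quad\text{and}\quad\{c_j',x_j\},
\]
both labelled $A_j$. The result $G'$ is a template with the same nodes and sockets as $H$. The only ends of new edges in zone $j$ are $c_j'$ and $x_j'$, and each of these two nodes lies on exactly one new edge.

\emph{Acyclicity.} Suppose that $G'_T$ has a directed cycle for some $T\in\mathcal T\cup\{S\}$. By (a) or (c), the cycle uses a new edge. Removing its new edges leaves directed paths of $H_T$, possibly of length zero. Each starts at the head of a new edge and ends at the tail of a new edge. Every new edge meets some $f_j$, so one of these paths, say $P$, has an end in $\{c_j',x_j'\}$ for some $j$.

We claim that $P$ has at most $M$ edges. For $T\in\mathcal T$ this is (a). For $T=S$, the new edge at $c_j'$ enters it and the new edge at $x_j'$ leaves it. So $P$ starts at the head of the bypass $f_j$ or ends at its tail, and has at most $2k\le M$ edges.

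Both ends of $P$ therefore lie in zone $j$, and hence in $\{c_j',x_j'\}$. They are distinct, since each of these nodes lies on only one new edge. In particular $c_j'$ lies in a column of $T$, so $f_j$ is an edge of $H_T$. The new edges at $c_j'$ and $x_j'$ have the same label as $f_j$. So the new edge at the head of $f_j$ enters that node, and the new edge at the tail of $f_j$ leaves that node. It follows that $P$ runs from the head of $f_j$ to its tail. Then $P$ and $f_j$ form a directed cycle in $H_T$, which gives arbitrarily long walks starting at the head of $f_j$. This contradicts (a) if $T\in\mathcal T$, and the bypass property if $T=S$.

\emph{Richness.} Each bypass of $G$ has a copy with both ends in zone $M+1$, which contains no end of a new edge. Since $M\ge2k+1$, a walk of $2k+1$ edges in $G'$ that starts or ends in this zone uses no new edge. It is therefore a walk in $H$. By (b), the copy remains a bypass in $G'$.
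\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Suppose first that $\sigma_0\ge3$. Start from the template of Lemma \ref{lem:rich}, with $M_0$ edges, and apply Lemma \ref{lem:switch} once for each $S\in\K$. By Lemma \ref{lem:code}, the result is an MDS array BP-XOR code of degree at most $\sigma_0$. With $L=(M+2)^2$, one step replaces $M+2$ by at most $(M+2)^3$. Hence $b\le(M_0+2)^{3^N}=2^{2^{O(N)}}$.

For the second assertion, first add disjoint labelled blocks to the starting template. It stays rich, and its column size $b_0$ can be made any sufficiently large integer. Information nodes of a block have degree $t+1$, so the average degree of an information node is at most $t+1+\delta$ once $b_0$ is large. Lemma \ref{lem:switch} preserves this average. The final column size is $b_0L_1\cdots L_N$, where each lift size $L_j$ need only be large enough. Taking all factors to be powers of $2$, and then all to be powers of $3$, gives two codes with coprime column sizes. Direct sums of copies of these two codes realize every sufficiently large $b$.

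It remains to treat $\sigma_0=2$, where the codes are known \cite{Wang,PSW}. We recall them for completeness. The inequality $k(t+1)<2n$ is equivalent to $(k-2)(t-1)<2$, so $t=1$, or $k=2$, or $(n,k)=(5,3)$. Put $v_0=0$ and regard $v_x\oplus v_y$ as an edge $xy$. BP succeeds when the available edges form a connected graph on $\{0,1,\dots,kb\}$.
\begin{itemize}
\item If $t=1$, put one edge of a cycle on $\{0,\dots,k\}$ in each column.
\item If $k=2$, take an odd prime $p$ with $n\le p<2n$ and vertex set $\Z_p$. For $0\le i<n$, column $i$ has the edges $\{i-u,i+u\}$ with $1\le u\le(p-1)/2$. Columns $i\ne j$ connect every $x$ to $x+2(j-i)$, so their union is connected.
\item If $(n,k)=(5,3)$, take the columns $\{01,34,67\}$, $\{12,45,78\}$, $\{23,56,89\}$, $\{07,19,48\}$ and $\{03,26,59\}$, as displayed in \cite[Example 2]{Arslan}. Each of the ten unions of three columns is connected.\qedhere
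\end{itemize}
\end{proof}

\subsection{Explicit Codes with Asymptotically Optimal Overhead}

If a small additional overhead is accepted, one open chain of shifted blocks can replace the repeated lifts.

\begin{construction}\label{con:shift}
Put $q_a=\lfloor an/k\rfloor$ for $a\in\Z$, and $\Sigma=\{q_0,\dots,q_{k-1}\}$. Give the edge of $B(\Sigma)$ from $q_a$ to column $i=q_a+u$, where $0\le u\le t$, the weight
\[
w_{i,a}=(kt+1)u^2+u\le W.
\]
Take information symbols $v_{a,m}$ for $0\le a<k$ and $0\le m<L$, and set $v_{a,m}=0$ for all other $m$. Column $i$ consists of the symbols
\[
y_{i,m}=\bigoplus_{a:\ i\in\Gamma(\{q_a\})}v_{a,\,m-w_{i,a}},\qquad 0\le m<L+W .
\]
\end{construction}

The quadratic weights make the lightest $T$-matching unique for every $T$, and that matching determines a decoding order. The terms of $\sigma$ copies of this code can then be regrouped into sums of at most $\sigma$ terms. Appendix \ref{app:shift} gives the details and proves Theorem \ref{thm:shift}.

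For $\sigma\le k$ and $0<\eta\le1$, the choice $L=\lceil W/\eta\rceil$ gives $b=O(nk^2t^3/\eta)$. The ratio $b'/b$ is then within a factor $1+\eta$ of its infimum.

\section{Computation and Communication Costs}\label{sec:cost}

\begin{corollary}
Let $2\le k<n$ and let $b$ be a column size supplied by Theorem \ref{thm:exact}. In the model of Section \ref{sec:model}, $\mathbf A^\intercal\mathbf B$ can be computed on $n$ nodes with $b$ processors each, so that every processor evaluates at most $\sigma_0$ dot products and any $k$ nodes suffice. The master sends at most $2\sigma_0snb$ field elements, uses exactly $kb$ returned elements, and performs at most $(\sigma_0-1)kb$ subtractions. No BP-decoded scheme in this model with $b$ processors per node tolerates any $n-k$ stragglers with a smaller maximum processor load.
\end{corollary}

\begin{proof}
Use the code of Theorem \ref{thm:exact}. A dot product needs $2s$ input elements, and each of the $kb$ decoding steps subtracts at most $\sigma_0-1$ known terms. The last claim follows from Theorem \ref{thm:main}.
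\end{proof}

If $\sigma_0\ge3$ and $b$ is large enough, the same scheme can keep the total number of dot products at most $(t+1+\delta)kb$. Every scheme in this model needs at least $(t+1)kb$.

When stragglers scale with the cluster, so that $n=(1+\xi)k$ for a fixed $\xi>0$, condition \eqref{eq:main} becomes
\[
\sigma(1+\epsilon)>\frac{\xi k+1}{1+\xi}.
\]
The product $\sigma(1+\epsilon)$ must therefore grow linearly in $k$, and so the quantity $\sigma kb'$ in the latency bound of \cite[Theorem IV.4]{Arslan} is at least of order $k^2b$. Our codes approach the threshold for every $\sigma<\sigma_0$. Mojette codes have $\sigma(1+\epsilon)\ge k$, which exceeds the threshold by a factor that tends to $(1+\xi)/\xi$ as $k$ grows.

\section{Numerical Results}\label{sec:num}

Table \ref{tab:num} evaluates Theorem \ref{thm:main} for several cluster sizes. The last column uses the degree $\sigma=7$ from the simulations in \cite{Arslan}. Those simulations assume zero overhead for $(n,k)=(1006,1000)$, and overhead $3$ for $(137,100)$ and $(1027,1000)$. All three choices are attainable for suitable $b$, although our results do not supply them at the small column sizes simulated there. The rows $(6,3)$ and $(110,100)$ show the boundary regime: degrees $2$ and $10$, respectively, allow vanishing overhead but not zero overhead.

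\begin{table}[ht]
\centering
\caption{Optimal degree and overhead when $b$ is unrestricted (decimals rounded)}\label{tab:num}
\begin{tabular}{|c|c|c|c|c|}
\hline
$n$ & $k$ & $k(t+1)/n$ & least MDS degree $\sigma_0$ & infimum of overhead for $\sigma=7$\\ \hline\hline
6 & 3 & 2 & 3 & 0\\ \hline
14 & 10 & 3.57 & 4 & 0\\ \hline
110 & 100 & 10 & 11 & 0.43\\ \hline
137 & 100 & 27.74 & 28 & 2.96\\ \hline
1006 & 1000 & 6.96 & 7 & 0\\ \hline
1027 & 1000 & 27.26 & 28 & 2.89\\ \hline
1100 & 1000 & 91.82 & 92 & 12.12\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

For $2\le k<n$, $\sigma\ge2$ and unrestricted column size, the inequality $\sigma(1+\epsilon)n>k(n-k+1)$ decides whether an array BP-XOR code exists. In particular, exactly MDS codes with BP decoding exist at every rate $k/n$. Their least degree equals the optimum for general linear decoding unless $n$ divides $k(n-k+1)$, when it is larger by one. We have not determined the least column size. The main remaining question is whether exact codes exist with $b$ polynomial in $n$.

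\appendices

\section{Proof of Lemma \ref{lem:spare}}\label{app:spare}

Put $h=t+1-\sigma$. Since $3\le\sigma\le\min\{k,t+1\}$, we have $0\le h\le t-2$. The inequality $\sigma n>k(t+1)$ is equivalent to $hn<t(t+1)$. The neighbors of column $i$ are the elements of $\Sigma\cap\{i-t,\dots,i\}$. We first find a $k$-set $\Sigma$ such that
\begin{itemize}
\item[(i)] any $t+1$ consecutive residues include at most $\sigma$ elements of $\Sigma$;
\item[(ii)] $\{0,\dots,t\}$ includes exactly $\sigma-1$ elements of $\Sigma$;
\item[(iii)] $0\notin\Sigma$, and $t$ and $t+1$ are not both in $\Sigma$.
\end{itemize}

If $h=0$, then $k\ge\sigma=t+1$ and $n\ge2t+1$. Let the complement of $\Sigma$ be $\{0\}\cup\{t+1,\dots,2t-1\}$. It has $t$ elements, and (i)--(iii) hold.

If $h\ge1$, put
\[
\alpha=\max\left\{\frac nt,\frac th\right\},\qquad\beta=\frac{n-h\alpha}{t-h}.
\]
Then $t\le h\alpha<t+1$. Also $1\le\beta\le\alpha$. Indeed, $\alpha\ge n/t$ gives $\beta\le n/t$, and $\beta$ equals either $n/t$ or $k/(\sigma-1)$. Define real numbers $y_a$ for $a\in\Z$ by $y_0=0$ and
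\[
y_{a+1}-y_a=\begin{cases}\alpha,& a\bmod t\in\{0,\dots,h-1\},\\ \beta,&\text{otherwise.}\end{cases}
\]
The integers $p_a=\lfloor y_a\rfloor$ are strictly increasing, and
\[
p_{a+t}=p_a+n,\qquad p_0=0,\qquad p_h=t,\qquad p_{a+h}-p_a\le t+1 .
\]
The last inequality follows from $y_{a+h}-y_a\le h\alpha<t+1$. Let the complement of $\Sigma$ be the $t$ residues of the $p_a$. Given $t+1$ consecutive integers, let $p_a$ be the last term before them. They include $p_{a+1},\dots,p_{a+h}$, which proves (i). The interval $\{0,\dots,t\}$ includes exactly the terms $p_0,\dots,p_h$, and its two ends are among them. This proves (ii) and (iii).

Properties (i) and (ii) give the claims about degrees. Now let $e$ join column $t$ to $x\in\Sigma\cap\{0,\dots,t\}$, and suppose that $T$ forces $e$. Hall's condition for $T$ holds in $B$ and fails after deleting $e$. Hence there is $X\subseteq\Sigma$ such that
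\[
|\Gamma(X)\cap T|=|X|\qquad\text{and}\qquad X\cap\{0,\dots,t\}=\{x\}.
\]
If $\Gamma(X)=\Z_n$, then $|X|=k$ and $X=\Sigma$. This contradicts (ii), since $\sigma-1\ge2$. So $\Gamma(X)\ne\Z_n$. As $|\Gamma(X)|\le|X|+t$, Lemma \ref{lem:hall} shows that $X$ consists of consecutive residues.

If $|X|\ge2$, then $X$ contains $x-1$ or $x+1$, and that element lies outside $\{0,\dots,t\}$. This requires $x=0$, or $x=t$ and $t+1\in\Sigma$, both of which are excluded by (iii). Thus $X=\{x\}$ and $\Gamma(\{x\})\cap T=\{t\}$. This determines $T=\{t\}\cup(\Z_n\setminus\Gamma(\{x\}))$, and that set does force $e$. \qed

\section{Proof of Theorem \ref{thm:shift}}\label{app:shift}

We use the notation of Construction \ref{con:shift}.

\emph{Step 1: the lightest $T$-matching is unique.} A $T$-matching exists by Lemma \ref{lem:hall}. Let $\widetilde T$ be the set of integers whose residues lie in $T$. The $T$-matchings correspond to the bijections $\pi:\Z\to\widetilde T$ with $\pi(a+k)=\pi(a)+n$ whose offsets $u_a=\pi(a)-q_a$ lie in $[0,t]$.

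Suppose that $a<a'$ and $\pi(a)>\pi(a')$. Then
\[
q_a<q_{a'}\le\pi(a')<\pi(a)\le q_a+t,
\]
so $a\not\equiv a'\pmod k$. Exchange $\pi(a+jk)$ and $\pi(a'+jk)$ for all $j$. The two new offsets lie strictly between the old ones and have the same sum. The weight of an edge is a strictly convex function of its offset, so the new matching is lighter. Hence a lightest matching corresponds to an increasing $\pi$.

Any two increasing bijections have the form $\pi(\cdot)$ and $\pi(\cdot+j)$, and their offset sums $\sum_{a=0}^{k-1}u_a$ differ by $jn$. An offset sum lies in $[0,kt]$, so it is the remainder of the total weight modulo $kt+1$. Equal weights therefore force $j=0$.

\emph{Step 2: BP decodes Construction \ref{con:shift}.} Let $i(a)$ be the column matched to $q_a$ in the lightest $T$-matching. Assign to $v_{a,m}$ the coded symbol $y_{i(a),\,m+w_{i(a),a}}$. Its other terms are $v_{a',m'}$ with $a'\ne a$ and
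\[
m-m'=w_{i(a),a'}-w_{i(a),a}.
\]
If BP stops early, the symbol assigned to each unknown $v_{a,m}$ has another unknown term. Following such terms gives a cycle. Its first indices form a closed walk $a_0,a_1,\dots,a_r=a_0$ with $r\ge1$, $a_{j+1}\ne a_j$ and
\[
\sum_{j=0}^{r-1}\bigl(w_{i(a_j),a_{j+1}}-w_{i(a_j),a_j}\bigr)=0 .
\]
Decompose this walk into simple cycles. Along any one of them, matching column $i(a_j)$ to $q_{a_{j+1}}$ instead of $q_{a_j}$ gives a different $T$-matching. By Step 1, each simple cycle therefore contributes a positive amount to the sum. This is a contradiction.

\emph{Step 3: regrouping.} The degree $d_i$ of column $i$ in $B(\Sigma)$ is the number of multiples of $n/k$ in $[i-t,i+1)$. It equals the floor or the ceiling of $k(t+1)/n$, and $\sum_id_i=k(t+1)$. Since $\sigma$ is an integer, either all $d_i\le\sigma$ or all $d_i\ge\sigma$. Thus
\begin{equation}\label{eq:sum}
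\sum_i\max\{d_i,\sigma\}=\max\{k(t+1),\sigma n\}.
\end{equation}

Take $\sigma$ copies of the information symbols, marked by superscripts $0,\dots,\sigma-1$. Write a coded symbol in column $i$ as $z_0\oplus\dots\oplus z_{d-1}$ with $d=d_i$, keeping the terms that are identically zero. If $d\le\sigma$, store its $\sigma$ copies. If $d>\sigma$, store instead the $d$ symbols
\[
z_u^{(0)}\oplus z_{u+1}^{(1)}\oplus\dots\oplus z_{u+\sigma-1}^{(\sigma-1)},\qquad u\in\Z_d .
\]
A symbol with no nonzero term may be replaced by any information symbol. In either case, each copy of a term $z_j$ lies in a stored symbol whose other terms are copies of terms $z_{j'}$ with $j'\ne j$. Each BP step of the original code can therefore be carried out for all $\sigma$ copies. The new code has degree at most $\sigma$, has $k\sigma L$ information symbols, and has $\max\{d_i,\sigma\}(L+W)$ symbols in column $i$.

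Finally, take the direct sum of the $n$ cyclic rotations of this code. Then $b=n\sigma L$, and by \eqref{eq:sum} every column has length $b'=\max\{k(t+1),\sigma n\}(L+W)$. \qed

\begin{thebibliography}{99}

\bibitem{Lee} K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos and K. Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 3, 2018.

\bibitem{Yu} Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, ``Polynomial codes: An optimal design for high-dimensional coded matrix multiplication,'' in \emph{Proc. NIPS}, 2017.

\bibitem{Arslan} S. S. Arslan, ``Array BP-XOR codes for hierarchically distributed matrix multiplication,'' \emph{IEEE Trans. Inf. Theory}, 2022; arXiv:1904.11563.

\bibitem{Wang} Y. Wang, ``Array BP-XOR codes for reliable cloud storage systems,'' in \emph{Proc. IEEE ISIT}, 2013, pp. 326--330; see also arXiv:1207.5542.

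\bibitem{PSW} M. B. Paterson, D. R. Stinson and Y. Wang, ``On encoding symbol degrees of array BP-XOR codes,'' \emph{Cryptography and Communications}, vol. 8, no. 1, pp. 19--32, 2016.

\bibitem{ArslanISIT} S. S. Arslan, ``Asymptotically MDS array BP-XOR codes,'' in \emph{Proc. IEEE ISIT}, 2018; arXiv:1709.07949.

\bibitem{SungGong} C. W. Sung and X. Gong, ``A ZigZag-decodable code with the MDS property for distributed storage systems,'' in \emph{Proc. IEEE ISIT}, 2013.

\bibitem{TwoTone} X. Fu, C. Wu, Y. Guo and S. Yang, ``Two-tone shift-XOR storage codes,'' in \emph{Proc. IEEE ISIT}, 2021.

\bibitem{Dau} S. H. Dau, W. Song, Z. Dong and C. Yuen, ``Balanced sparsest generator matrices for MDS codes,'' in \emph{Proc. IEEE ISIT}, 2013.

\bibitem{Das} A. B. Das, A. Ramamoorthy, D. J. Love and C. G. Brinton, ``Sparsity-preserving encodings for straggler-optimal distributed matrix computations at the edge,'' arXiv:2408.05152, 2024.

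\bibitem{Thorpe} J. Thorpe, ``Low-density parity-check (LDPC) codes constructed from protographs,'' \emph{IPN Progress Report} 42-154, 2003.

\bibitem{RRS} V. R\"odl, A. Ruci\'nski and E. Szemer\'edi, ``A Dirac-type theorem for 3-uniform hypergraphs,'' \emph{Combin. Probab. Comput.}, vol. 15, 2006.

\end{thebibliography}

\end{document}
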